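# Chaining Along Decreasing Brackets: A Short Proof of the Maximal Inequality for Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bibaut, Chambaz, Dimakopoulou, Kallus and van der Laan derive guarantees for risk minimization on contextual-bandit data from a maximal inequality for importance sampling weighted sequential empirical processes. Like the classical inequalities under $L_2$ bracketing, theirs is proved by Ossiander's adaptive truncation of chains. We show that the truncation is unnecessary. Along a decreasing chain of upper brackets every link is nonpositive, and a centered sum of nonpositive terms has a sub-Gaussian upper tail however large the terms are. The whole proof is one telescoping sum, one union bound and a few lines of exponential moments. It covers predictable classes and non-Donsker entropy, keeps the dependence on the exploration rate, and gives small explicit constants. We also recover the resulting slow and fast rates, the latter without convexity.

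## 1 Introduction

A contextual bandit algorithm changes its policy as it learns, so its observations are dependent and its probability of exploring usually tends to zero. Importance sampling (IS) removes the resulting bias from an empirical risk, at the price of weights that diverge. Bibaut et al. [2, Theorem 1] prove a maximal inequality that controls such weighted averages uniformly over a class of functions, and they deduce their guarantees for regression and policy learning from it. Most of their proof is spent on one obstacle. Brackets are small only in $L_2$, whereas Bernstein's inequality also charges for the supremum norm of each link in a chain. They therefore stop each chain at a depth that depends on the function, the round and the sample point.

In this paper we remove that obstacle by giving all the links the same sign. We state the inequality with explicit constants in Section 2, explain the idea in Remark 1, and give the complete proof, which invokes no outside result, in Appendix A. In Section 3 we recover the two general excess risk bounds of [2].

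### 1.1 Setting

We use the model of [2]. The data are $O_t=(X_t,A_t,Y_t)\in\mathcal O$ for $t\in[T]=\{1,\dots,T\}$, and $\bar O_t=(O_1,\dots,O_t)$. Given $\bar O_{t-1}$, the observation $O_t$ has density $p_X(x)\,g_t(a\mid x)\,p_Y(y\mid x,a)$ with respect to a fixed product measure. The policy $g_t$ is determined by $\bar O_{t-1}$.

For a nonnegative function $g(a\mid x)$, let $P_g\varphi$ be the integral of $\varphi$ against $p_X\,g\,p_Y$. Fix a reference function $g^*\ge0$ and put
$$
\|\varphi\|_{2,g^*}=(P_{g^*}\varphi^2)^{1/2},\qquad m=P_{g^*}1,\qquad w_t=g^*/g_t\quad(0/0=0).
$$
Thus $m=1$ if $g^*$ is a conditional density, and $m$ is the number of actions if there are finitely many and $g^*\equiv1$.

### 1.2 Importance Sampling Weighted Empirical Risk Minimization

Given a class $\mathcal F$ and a loss $\ell$, the target is the risk $R^*(f)=P_{g^*}\ell(f,\cdot)$. The estimator called ISWERM in [2] is
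$$
\hat f_T\in\arg\min_{f\in\mathcal F}\hat R_T(f),\qquad \hat R_T(f)=\frac1T\sum_{t=1}^T w_t(O_t)\,\ell(f,O_t).
$$

### 1.3 Related Literature

**Bracketing with adaptive truncation.** The standard method under $L_2$ bracketing is that of Ossiander [8]; see Pollard [9] and Massart [6, Theorem 6.8]. Martingale versions are due to van de Geer [10, Theorem 8.13] and van Handel [12, Theorem A.4], and IS weighted versions appear in [3, 2]. All of these truncate adaptively.

The construction closest to ours is that of van de Geer and Lederer [11, Section 6], for independent data. They nest brackets by running minima and maxima, count the nested brackets by a product, and sum the entropies as we do. They then bound the links in absolute value, and for this they also truncate adaptively.

**One-sided exponential bounds.** It is classical that a Bernstein bound on the upper tail requires only an upper bound on the summands; see Freedman [4] for martingales and Maurer [7] for summands of one sign. Our Lemma 1 is such a bound, proved in the same way as [1, Theorem 1]. Our contribution is the observation that this fact, applied to nested brackets, makes adaptive truncation superfluous. We have not seen this observation elsewhere, even for independent data.

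**Learning from adaptive data.** Zhan et al. [14] and Whitehouse et al. [13] study policy learning under covering and combinatorial conditions. Girard et al. [5] prove a maximal inequality localized by the realized quadratic variation. These results use other measures of complexity than the one considered here. From [2] we take the idea of bracketing the unweighted class, so that the weight integrates out at the tip of the chain.

## 2 The Maximal Inequality for IS Weighted Sequential Empirical Processes

**The process.** A sequence $\zeta=(\zeta_t)_{t\le T}$ of random functions on $\mathcal O$ is *predictable* if $\zeta_t(o)$ is a measurable function of $(\bar O_{t-1},o)$. Inequalities and minima between sequences are pointwise in $t$ and $o$. Define
$$
M_T(\zeta)=\frac1T\sum_{t=1}^T(\delta_{O_t}-P_{g_t})(w_t\zeta_t),\qquad
\rho(\zeta)=\Big(\frac1T\sum_{t=1}^T\|\zeta_t\|_{2,g^*}^2\Big)^{1/2}.
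$$
The map $M_T$ is linear. For each outcome, $\rho$ is the $L_2$ seminorm of a measure of mass $m$ on $[T]\times\mathcal O$. We consider a class $\Xi_T=\{\xi(f):f\in\mathcal F\}$ of predictable sequences and write $M_T(f)=M_T(\xi(f))$.

**Sequential bracketing entropy.** An $\epsilon$-bracketing of $\Xi_T$ is a fixed list of pairs $(\lambda^k,\upsilon^k)$, $k\in[N]$, of predictable sequences such that, almost surely:

- every $f\in\mathcal F$ satisfies $\lambda^k\le\xi(f)\le\upsilon^k$ for some $k$, which may depend on the data;
- $\rho(\upsilon^k-\lambda^k)\le\epsilon$ for every $k$.

Let $\mathcal N(\epsilon)$ be the least such $N$, and set $H(\epsilon)=\log(2\mathcal N(\epsilon))$.

**The deterministic case.** By this we mean that $\xi_t(f)$ depends on neither $t$ nor the data. The brackets can then be chosen with the same property. Indeed, fix an outcome at which both conditions hold and replace each bracket by its narrowest time slice $(\lambda_t^k,\upsilon_t^k)$. In particular, $\mathcal N$ is then the ordinary bracketing number in $\|\cdot\|_{2,g^*}$.

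**The maximal inequality.** The only condition on the data collection is the following.

**Assumption 1** (Exploration). There are constants $\gamma_t>0$ such that $g^*\le\gamma_tg_t$ almost surely. Write $\gamma_T^{\rm avg}=T^{-1}\sum_{t\le T}\gamma_t$ and $\gamma_T^{\max}=\max_{t\le T}\gamma_t$.

**Theorem 1.** *Let Assumption 1 hold and let $|\xi_t(f)|\le B$ for all $t$ and $f$. Put $\tilde\gamma_T=\gamma_T^{\rm avg}$ in the deterministic case and $\tilde\gamma_T=\gamma_T^{\max}$ otherwise. Let $r>0$, $r^-\in[0,r/2]$, $x>0$, and $\mathcal F_T(r)=\{f\in\mathcal F:\rho(\xi(f))\le r\}$. Then, on an event of probability at least $1-e^{-x}$,*
$$
\sup_{f\in\mathcal F_T(r)}M_T(f)\le 4\sqrt m\,r^-
+16\sqrt{\frac{\tilde\gamma_T}{T}}\int_{r^-}^r\sqrt{H(\epsilon)}\,d\epsilon
+8r\sqrt{\frac{\tilde\gamma_Tx}{T}}
+\frac{B\gamma_T^{\max}}{T}\big(H(r)+x\big). \tag{1}
$$

Applying the theorem to $-\Xi_T$ as well gives the same bound for $|M_T(f)|$ with probability at least $1-2e^{-x}$.

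**Remark 1** (Leveraging the sign of the links). Let $U^j$ be the minimum of the upper brackets of $\xi(f)$ at the scales $r,r/2,\dots,2^{-j}r$. Then
$$
\xi(f)=\underbrace{U^0}_{\text{root}}+\sum_{j=1}^J\underbrace{(U^j-U^{j-1})}_{\text{link, }\le\,0}+\underbrace{(\xi(f)-U^J)}_{\text{tip, }\le\,0}.
$$
The weights are nonnegative, so they preserve these signs. A rare, very large value of a weighted link can only lower $M_T$, and does no harm to an upper bound. Hence the links are controlled by their second moments alone, and $B$ enters only at the root.

The proof in [2] needs a threshold for each scale and round, stopping depths, a decomposition according to those depths, a tip estimate at every scale, and supremum norm estimates for the links. It also imports from [12] a bound on maxima conditional on an event, which it then converts to a tail bound. None of these steps occurs here.

**Remark 2** (Comparison to the statement in [2]). Theorem 1 of [2] is printed as the following bound, valid up to a constant with probability at least $1-2e^{-x}$:
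$$
r^-+\sqrt{\frac{\tilde\gamma_T}{T}}\int_{r^-}^r\sqrt{\log(1+\mathcal N(\epsilon))}\,d\epsilon
+\sqrt{\frac{\tilde\gamma_Tx}{T}}
+\frac{B\gamma_T^{\max}}{T}\big(\log(1+\mathcal N(r))+x\big). \tag{2}
$$
We follow their proof in writing $\mathcal N(r)$ where their statement has an unbound $\epsilon$, and in using the second, centered, of their two expressions for $M_T$.

Since $H\le2\log(1+\mathcal N)$, inequality (1) implies (2) with a universal constant when $m\le1$ and $r\le1$. In general that constant is multiplied by $\max(1,r,\sqrt m)$. Dependence on both parameters is unavoidable, because (2) with a universal constant fails for large $r$ and for large $m$ (Appendix C). For small $r$, the factor $r$ makes (1) stronger than (2), and this stronger form is the one that [2] uses for fast rates.

## 3 Applications to Guarantees for ISWERM

Let $f_1$ minimize $R^*$ over $\mathcal F$, and write $\mathcal E(f)=R^*(f)-R^*(f_1)$. Let $\Lambda$ be an envelope of $\ell(\mathcal F)=\{\ell(f,\cdot):f\in\mathcal F\}$, with $L=\|\Lambda\|_{2,g^*}\in(0,\infty)$. The assumptions below are those of [2]. Constants hidden by $\lesssim$ in the conclusions depend only on $p$, $\alpha$, $m$ and the constants hidden in the assumptions.

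**Assumption 2** (Entropy). For some $p>0$ and all $\epsilon>0$, $\log N_{[\,]}(\epsilon L,\ell(\mathcal F),\|\cdot\|_{2,g^*})\lesssim\epsilon^{-p}$.

**Assumption 3** (Diameters). For some $b_0,\rho_0>0$ and all $f\in\mathcal F$,
$$\|\ell(f,\cdot)-\ell(f_1,\cdot)\|_\infty\le b_0L,\qquad\|\ell(f,\cdot)-\ell(f_1,\cdot)\|_{2,g^*}\le\rho_0L.$$

For $\delta\in(0,1/2)$, abbreviate $\eta=\gamma_T^{\rm avg}/T$, $\kappa=b_0\gamma_T^{\max}/T$ and $x=\log(1/\delta)$.

**Theorem 2** (Slow rates; [2, Theorem 2]). *Under Assumptions 1–3, with probability at least $1-\delta$,*
$$
\frac{\mathcal E(\hat f_T)}{L}\lesssim\rho_0\sqrt{\eta x}+\kappa(\rho_0^{-p}+x)+
\begin{cases}\rho_0^{1-p/2}\sqrt\eta,&p<2,\\ \eta^{1/p},&p>2.\end{cases}
$$

**Assumption 4** (Variance bound). For some $\alpha\in(0,2)$ and all $f\in\mathcal F$, $\|\ell(f,\cdot)-\ell(f_1,\cdot)\|_{2,g^*}\lesssim L\,(\mathcal E(f)/L)^{\alpha/2}$.

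**Theorem 3** (Fast rates). *Under Assumptions 1–4 with $p<2$, with probability at least $1-\delta$,*
$$
\frac{\mathcal E(\hat f_T)}{L}\lesssim\eta^{\frac1{2-\alpha+p\alpha/2}}+\kappa^{\frac1{1+p\alpha/2}}+(\eta x)^{\frac1{2-\alpha}}+\kappa x. \tag{3}
$$

This is the bound of [2, Theorem 3], where $\mathcal F$ and the loss are also assumed convex. The standard peeling device (see [10]) makes convexity unnecessary. Both theorems are proved in Appendix B.

## 4 Conclusions and Future Work

Once the two tails are treated separately, the maximal inequality of [2] follows from ordinary chaining. Taking $g_t=g^*$ gives an equally short proof of the classical bracketing inequality for bounded classes and i.i.d. data. The argument uses the martingale structure only in Lemma 1. A natural next question is whether a similar one-sided bound can replace adaptive truncation for mixing sequences.

## A Proof of the maximal inequality

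### A.1 Preliminary lemma

Throughout this appendix, sequences are bounded and predictable. In the deterministic case they also depend on neither $t$ nor the data. In either case,
$$
\sum_{t=1}^T\gamma_t\|\zeta_t\|_{2,g^*}^2\le T\tilde\gamma_T\,\rho(\zeta)^2. \tag{4}
$$

**Lemma 1.** *Let $b\ge0$ and $s,h>0$ be constants, and let $\zeta\le b$. Then*
$$
\Pr\Big(\rho(\zeta)\le s\ \text{ and }\ M_T(\zeta)>2s\sqrt{\tilde\gamma_Th/T}+b\gamma_T^{\max}h/T\Big)\le e^{-h}.
$$

*Proof.* Define $\theta>0$ by $1/\theta=s\sqrt{T\tilde\gamma_T/h}+b\gamma_T^{\max}$, so that $\theta w_t\zeta_t\le1$. We have $e^z\le1+z+z^2$ for all $z\le1$, and $P_{g_t}(w_t\zeta_t)^2=P_{g^*}(w_t\zeta_t^2)\le\gamma_t\|\zeta_t\|_{2,g^*}^2$. Therefore
$$
P_{g_t}e^{\theta w_t\zeta_t}\le\exp\big(\theta P_{g_t}(w_t\zeta_t)+\theta^2\gamma_t\|\zeta_t\|_{2,g^*}^2\big).
$$
Conditioning successively on $\bar O_{T-1},\bar O_{T-2},\dots$ gives
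$$
E\exp\Big(\theta TM_T(\zeta)-\theta^2\sum_{t=1}^T\gamma_t\|\zeta_t\|_{2,g^*}^2\Big)\le1.
$$
By Markov's inequality and (4), with probability at least $1-e^{-h}$,
$$
M_T(\zeta)\le\theta\tilde\gamma_T\,\rho(\zeta)^2+\frac h{\theta T}.
$$
If $\rho(\zeta)\le s$, the first term is at most $s\sqrt{\tilde\gamma_Th/T}$. The second equals $s\sqrt{\tilde\gamma_Th/T}+b\gamma_T^{\max}h/T$. ∎

### A.2 Proof of Theorem 1

**Setting up the chains.** We may assume that the right side of (1) is finite. Let $\epsilon_j=2^{-j}r$, and consider the levels $j\ge0$ with $\epsilon_{j+1}\ge r^-$, which include $j=0$. At each level, $N_j=\mathcal N(\epsilon_j)$ is finite. Choose an $\epsilon_j$-bracketing $(\lambda^{j,k},\upsilon^{j,k})$, $k\in[N_j]$. Clipping to $[-B,B]$ preserves both bracketing conditions, so we take all brackets to have values in that interval.

For every level $j$ and every tuple $(k_0,\dots,k_j)\in[N_0]\times\dots\times[N_j]$, define
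$$
U^j=\min_{0\le i\le j}\upsilon^{i,k_i},\qquad D^j=U^j-U^{j-1},
$$
where $U^{-1}=0$ and the tuple is suppressed from the notation. Then $D^0\le B$, and $D^j\le0$ for $j\ge1$.

**One union bound.** Apply Lemma 1 to $D^j$, for every level and every tuple, with
$$
b=B\,\mathbf 1\{j=0\},\qquad s=2\epsilon_j,\qquad h=h_j:=x+\sum_{i=0}^jH(\epsilon_i).
$$
The exceptional events have total probability at most
$$
\sum_jN_0\cdots N_j\,e^{-h_j}=e^{-x}\sum_j2^{-j-1}\le e^{-x}.
$$
Fix an outcome outside these events at which the bracketing conditions hold. The rest of the proof is deterministic.

**Control of the root, links and tip.** Let $f\in\mathcal F_T(r)$, and at each level let $k_j$ index a bracket containing $\xi(f)$. Then
$$
0\le U^j-\xi(f)\le\upsilon^{j,k_j}-\lambda^{j,k_j},\qquad\text{so}\qquad\rho\big(U^j-\xi(f)\big)\le\epsilon_j.
$$
For the root, this gives $\rho(D^0)\le r+\epsilon_0=2\epsilon_0$. For $j\ge1$ we have $0\le-D^j\le U^{j-1}-\xi(f)$, which gives $\rho(D^j)\le\epsilon_{j-1}=2\epsilon_j$. So every $M_T(D^j)$ obeys the bound of Lemma 1.

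For the tip at any level $J$, drop the nonpositive empirical term, and use $P_{g_t}(w_t\,\cdot)=P_{g^*}$ and Cauchy–Schwarz:
$$
M_T\big(\xi(f)-U^J\big)\le\frac1T\sum_{t=1}^TP_{g^*}\big(U_t^J-\xi_t(f)\big)\le\sqrt m\,\epsilon_J.
$$

**Adding up the bounds.** Since $U^J=\sum_{j=0}^JD^j$,
$$
M_T(f)\le\sqrt m\,\epsilon_J+4\sqrt{\frac{\tilde\gamma_T}T}\sum_{j=0}^J\epsilon_j\sqrt{h_j}+\frac{B\gamma_T^{\max}}T\big(H(r)+x\big).
$$
The square root is subadditive, $\sum_{j\ge i}\epsilon_j=2\epsilon_i=4(\epsilon_i-\epsilon_{i+1})$, and $H$ is nonincreasing. Hence
$$
\sum_{j=0}^J\epsilon_j\sqrt{h_j}\le2r\sqrt x+4\sum_{i=0}^J(\epsilon_i-\epsilon_{i+1})\sqrt{H(\epsilon_i)}\le2r\sqrt x+4\int_{r^-}^r\sqrt{H(\epsilon)}\,d\epsilon.
$$
If $r^->0$, take $J$ to be the last level, for which $\epsilon_J=4\epsilon_{J+2}<4r^-$. If $r^-=0$, let $J\to\infty$. This proves (1). ∎

## B Proof of the excess risk bounds

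Dividing the loss by $L$, we may assume $L=1$. Consider the deterministic class $\xi(f)=\ell(f_1,\cdot)-\ell(f,\cdot)$, for which $B=b_0$ and $H(\epsilon)\lesssim1+\epsilon^{-p}$. Since $M_T(f)=\hat R_T(f_1)-\hat R_T(f)+\mathcal E(f)$, we have
$$
\mathcal E(\hat f_T)\le M_T(\hat f_T). \tag{5}
$$
For $y\ge\log2$, Theorem 1 gives, with probability at least $1-e^{-y}$,
$$
\sup_{f\in\mathcal F_T(r)}M_T(f)\lesssim r^-+\sqrt\eta\int_{r^-}^r\epsilon^{-p/2}\,d\epsilon+r\sqrt{\eta y}+\kappa(r^{-p}+y). \tag{6}
$$

### B.1 Proof of Theorem 2

Use (5) and (6) with $y=x$ and $r=\rho_0$, so that $\mathcal F_T(r)=\mathcal F$. If $p<2$, take $r^-=0$. If $p>2$ and $\eta^{1/p}\le\rho_0/2$, take $r^-=\eta^{1/p}$, which makes the first two terms of (6) $\lesssim\eta^{1/p}$. If $p>2$ and $\eta^{1/p}>\rho_0/2$, Cauchy–Schwarz alone gives $\mathcal E(\hat f_T)\le\sqrt m\,\rho_0\le2\sqrt m\,\eta^{1/p}$. ∎

### B.2 Proof of Theorem 3

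By Assumption 4, $\{f:\mathcal E(f)\le s\}\subseteq\mathcal F_T(Cs^{\alpha/2})$ for a constant $C$ and all $s>0$. So (6) with $r^-=0$ gives, with probability at least $1-e^{-y}$,
$$
\sup_{\mathcal E(f)\le s}M_T(f)\lesssim\phi(s,y):=\sqrt\eta\,s^{\alpha(1-p/2)/2}+\kappa s^{-p\alpha/2}+\sqrt{\eta y}\,s^{\alpha/2}+\kappa y. \tag{7}
$$
Let $s_*$ be the right side of (3). Each of the four terms of $\phi(s_*,x)$ is at most $s_*$, because $s_*$ is at least the corresponding term of (3).

Apply (7) with $(s,y)=(2^ks_*,(k+1)x)$ for every integer $k\ge1$. The total failure probability is at most $\sum_{k\ge1}\delta^{k+1}\le\delta$. Suppose that none of these bounds fails and that $2^{k-1}s_*<\mathcal E(\hat f_T)\le2^ks_*$ for some $k\ge1$. Then (5) yields
$$
2^{k-1}s_*\lesssim\phi\big(2^ks_*,(k+1)x\big)\le4(k+1)2^{k\alpha/2}s_*.
$$
As $\alpha<2$, this bounds $k$ by a constant. Hence $\mathcal E(\hat f_T)\lesssim s_*$. ∎

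## C The factors $r$ and $\sqrt m$ are necessary

This appendix supports Remark 2 and is not used in the proofs above. Suppose that (2) held with a universal constant $C$.

**The factor $r$.** Let $g_t=g^*$ be a conditional density, and let the $Y_t$ be independent uniform signs. Take the single function $\xi(o)=ry$, with $B=r$, $r^-=0$ and $x=r^2$. As $T\to\infty$, the variable $\sqrt T\,M_T/r$ converges in law to a standard normal $Z$. Meanwhile $\sqrt T/r$ times (2) tends to $\sqrt{\log2}+1<2$. This would give $\Pr(Z>2C)\le2e^{-r^2}$ for every $r$, which is false.

**The factor $\sqrt m$.** Let $g_t=g$ be a fixed policy, let $g^*=mg$, and let the $X_t$ be uniform on $[0,1]$. Take the indicators of finite sets of contexts. They all have $\rho=0$, and $\sup_fM_T(f)=m$. The single bracket with constant endpoints $0$ and $1$ contains them and has width $\sqrt m$. With $r=2\sqrt m$, $r^-=\sqrt m$ and $x=1$, expression (2) tends to $\sqrt m$ as $T\to\infty$, whether or not the factor $r$ is restored. This would give $m\le C\sqrt m$ for every $m$, which is also false.
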